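# Drifting Covariates and Pooling Bias in Regression Discontinuity Designs: Minimax Rates with Heterogeneous Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that covariates can improve the rate of convergence in a sharp regression discontinuity (RD) design without any assumption of effect homogeneity. There are $d$ continuous covariates, whose density is bounded above and away from zero but need not be smooth. The regression functions given the covariates have integer smoothness $p$ in the running variable and smoothness $\beta<p$ in the covariates. Averages of smooth functions of the covariates have smoothness $p$ in the running variable, as they do when each unit's covariates drift smoothly with it. In this model the best rate without covariates is $n^{-\beta/(2\beta+1)}$, and the minimax rate is $n^{-\rho}$ with

$$\rho=\min\Big\{\frac{p}{2p+1},\ \max\Big\{\frac{\beta}{2\beta+1},\ \frac{2\beta}{2\beta+\beta/p+d+1}\Big\}\Big\}.$$

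Covariates therefore improve the rate if and only if $d<1+\beta(2-1/p)$. The gain is attained by a stratified estimator that uses a different bandwidth for the group shares at each resolution of the covariate space. With $p=2$ and one covariate that enters with bounded variation, the rate improves from $n^{-1/3}$ to $n^{-2/5}$. For additive regression functions with Hölder components, the one-covariate rate holds for every fixed $d$. The same rates govern the worst-case length of honest confidence intervals.

Keywords: RD Designs, Covariate Adjustment, Pooling Bias, Stratification, Minimax Rates, Honest Inference

JEL Codes: C14, C21

## 1 Introduction

A sharp RD design compares units on the two sides of a cutoff in a running variable (Hahn et al. 2001). Every estimator has to use observations at some distance from the cutoff, where the population has a different composition. Großbölting (2026) calls the resulting error pooling bias. For two groups, that paper reduces it by estimating the effect within each group and averaging with estimated group shares. The gain is a smaller constant, since the pooled and the stratified estimator converge at the same rate.

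This leaves open whether covariates can change the rate itself. There is an apparent obstacle. The RD parameter averages the group effects with the group shares at the cutoff. If the shares are smooth in the running variable, pooling does not lower the order of smoothness, and there is no rate to gain. If the shares are rough and effects are heterogeneous, then the shares seem too hard to estimate.

I show that continuous covariates escape this dilemma. Covariates often drift with the running variable, as the birth date does with age or a total score does with one of its components. Under drift, smooth averages of the covariates change slowly, while the share of a narrow group can change quickly. Narrow groups thus need a small bandwidth. This is affordable because they only have to account for the small differences in effects between neighboring groups. The Multiscale Stratified RD estimator decomposes the estimated effect function by resolution and averages each part with its own bandwidth.

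The main result, Theorem 4, gives the exact minimax rate in a model with overlap, smoothness $p$ in the running variable, and smoothness $\beta<p$ in a fixed number $d$ of covariates. There are three regimes.

- If $d\le\beta(2+1/p)-1$, covariates restore the full rate $n^{-p/(2p+1)}$.
- If $\beta(2+1/p)-1<d<1+\beta(2-1/p)$, they give a smaller polynomial gain.
- If $d\ge1+\beta(2-1/p)$, no estimator improves on the pooled rate.

The lower bounds hold even if outcomes are binary and each unit's covariates are linear in the running variable. Existing forms of adjustment do not deliver the gain. Subtracting the population versions of the usual adjustment functions leaves the pooled rate unchanged. So does stratification with one bandwidth for the shares, even if the group effects are known. All results concern rates with known smoothness orders, and the constants are not optimized.

**Related Literature.** Covariates in RD designs are usually treated as a way to lower the variance at a given rate (Calonico et al. 2019; Cattaneo et al. 2023; Noack et al. 2026; Ma et al. 2026). Frölich and Huber (2019) average nonparametric conditional effects and retain the one-dimensional rate under differentiability conditions on the regression functions and the covariate density. The closest work is Großbölting (2026), which uses the worst-case framework of Armstrong and Kolesár (2020). The idea of giving the shares their own bandwidth comes from there. Its Section 3.6 announces, without a formal statement, rate gains when the outcome and covariate regressions have different orders of smoothness. Here both have the same order $p$.

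Outside RD designs, auxiliary variables are known to improve regression rates through dimension reduction (Xie and Shao 2018). Residuals from a parametric location model can do the same (Müller et al. 2006). Here the running variable is scalar and the drift is nonparametric and unit-specific.

Several tools are borrowed. Resolution-dependent bandwidths appear in Tang and Yang (2025), who estimate conditional distributions, and the decomposition is modeled on trace theorems in interpolation theory (Bergh and Löfström 1976). In the present problem the function being averaged is itself unknown, which produces the middle regime. The lower bound uses random signs shared by the design and the regression function, as in Robins et al. (2009) and Kennedy et al. (2024). It confines the perturbation of the design to the cutoff by phase mixing, a mechanism from kinetic theory (see Mouhot and Villani 2011).

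## 2 Setup and Motivation

The observations $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, are i.i.d. The running variable $X_i$ lies in $[-1,1]$, and unit $i$ is treated if $X_i\ge0$. The predetermined covariates $Z_i$ lie in $\mathcal Z=[0,1]^d$, and each value $z$ plays the role of a group. The long regression functions are

$$m_+(x,z)=E[Y_i(1)\mid X_i=x,Z_i=z],\qquad m_-(x,z)=E[Y_i(0)\mid X_i=x,Z_i=z],$$

for $x\in[0,1]$ and $x\in[-1,0]$ respectively. The effect in group $z$ is $t(z)=m_+(0,z)-m_-(0,z)$. Let $f(z|x)$ be the conditional density of the covariates, and write $g_\varphi(x)=\int\varphi(z)f(z|x)\,dz$. The parameter of interest is the usual RD parameter

$$\tau=g_t(0)=E[Y_i(1)-Y_i(0)\mid X_i=0].$$

Throughout, $p\ge1$ is an integer and $0<\beta<p$.

**Definition 1** (Smoothness in the Running Variable). *$\mathcal F_p(M)$ is the class of functions on an interval whose $(p-1)$-th derivative is Lipschitz with constant $M$.*

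**Definition 2** (Smoothness in the Covariates). *Let $\mathcal Q_j$ be the partition of $\mathcal Z$ into cubes of side $2^{-j}$. For $Q\in\mathcal Q_j$, let $Q^*$ be the set of points of $\mathcal Z$ within sup-distance $4\cdot2^{-j}$ of $Q$. Let $e(\varphi,Q)$ be the error of the best uniform approximation of $\varphi$ on $Q^*$ by a polynomial of degree less than $p$. The class $\mathcal G_\beta(C)$ consists of the measurable $\varphi$ with $\sup|\varphi|\le C$ and*

$$2^{-jd}\sum_{Q\in\mathcal Q_j}e(\varphi,Q)\le C\,2^{-j\beta}\qquad\text{for all }j\ge0 .$$

For suitable $C$, this class contains any given Hölder ball of order $\beta$. Because the errors are averaged over cubes, it also allows jumps at unknown locations. For example, if $d=\beta=1$ it contains any given ball of functions of bounded variation.

Fix constants $\Gamma>1$ and $M,C,L>0$.

**Assumption 1** (Overlap). *For all $x$ and $z$, both $2f_X(x)$ and $f(z|x)$ lie in $[1/\Gamma,\Gamma]$, and $V(Y_i\mid X_i=x,Z_i=z)\le\Gamma$.*

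**Assumption 2** (Long Regression Functions). *For all $z$, $m_\pm(\cdot,z)\in\mathcal F_p(M)$. For all $x$, $m_\pm(x,\cdot)\in\mathcal G_\beta(C)$.*

**Assumption 3** (Group Composition). *For every $\varphi\in C^\infty(\mathcal Z)$, $g_\varphi\in\mathcal F_p(L\|\varphi\|_{p,1})$ on $[-1,1]$, where $\|\varphi\|_{p,1}=\sum_{|\alpha|\le p}\int|\partial^\alpha\varphi|$.*

Let $\mathcal P$ be the set of distributions that satisfy Assumptions 1–3. Nothing links $m_+$ to $m_-$, so the effects may be as heterogeneous and as rough as the baseline outcomes.

Calonico et al. (2019) ask for smoothness of $g_\varphi$ when $\varphi$ is linear, and Noack et al. (2026) ask for it for essentially all $\varphi$. Assumption 3 asks for it when $\varphi$ is smooth. This is what drift delivers.

**Lemma 2.1** (Drifting Covariates). *Suppose $Z_i=\zeta(X_i,V_i)$ with $V_i$ independent of $X_i$, and that $\zeta(x,V_i)$ has density $f(\cdot|x)\le\Gamma$ for every $x$. If the first $p$ derivatives of $\zeta(\cdot,v)$ are continuous and bounded uniformly in $v$, then Assumption 3 holds for some $L$.*

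*Proof.* Differentiate $g_\varphi(x)=E\varphi(\zeta(x,V_i))$ $p$ times. By the chain rule the result is bounded by a constant times $\sum_{|\alpha|\le p}E|\partial^\alpha\varphi(\zeta(x,V_i))|\le\Gamma\|\varphi\|_{p,1}$. □

Let $\mathcal P^{\rm lin}\subset\mathcal P$ be the subclass in which $X_i$ is uniform, $Y_i\in\{-1,1\}$, and $Z_i=V_{0i}+V_{1i}X_i$ with $(V_{0i},V_{1i})$ independent of $X_i$.

**Multiscale Stratified RD Estimator.** Split the sample into halves $I_1$ and $I_2$. Choose a finest level $J$ and bandwidths $b,h_0,\dots,h_J$.

1. *Group effects.* For each $Q\in\mathcal Q_J$ and each side of the cutoff, take the units in $I_1$ with $Z_i\in Q$ and $|X_i|\le b$. Regress $Y_i$ on the monomials $X_i^aZ_i^\alpha$ with $a<p$ and $|\alpha|<p$. For $z\in Q$, let $\hat t(z)$ be the right fit minus the left fit at $(0,z)$.

2. *Decomposition.* Let $\Pi_Q\varphi$ be the $L^2(Q)$ projection of $\varphi$ on polynomials of degree less than $p$, viewed as a polynomial on $\mathcal Z$. Let $(\theta_Q)_{Q\in\mathcal Q_j}$ be a smooth partition of unity on $\mathcal Z$, where $\theta_Q$ vanishes beyond sup-distance $2^{-j}$ from $Q$ and $\partial^\alpha\theta_Q=O(2^{j|\alpha|})$. Put
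$$S_j\varphi=\sum_{Q\in\mathcal Q_j}\theta_Q\,\Pi_Q\varphi,\qquad \Delta_0=S_0,\qquad\Delta_j=S_j-S_{j-1}.$$

3. *Averaging.* Let $w_i(h)$ be the weights that give the intercept of a least squares polynomial of degree $p-1$ in $X_i$, fitted to the units in $I_2$ with $|X_i|\le h$. Set
$$\hat\tau_{MS}=\sum_{j=0}^J\sum_{i\in I_2}w_i(h_j)\,(\Delta_j\hat t)(Z_i).\tag{1}$$

Singular regressions use a generalized inverse, and the estimate is truncated to the known range of $\tau$. If all $h_j$ equal one bandwidth $h_z$, then (1) collapses to $\sum_iw_i(h_z)(S_J\hat t)(Z_i)$. This is the form of the Stratified RD estimator in Großbölting (2026).

### 2.1 Pooling Bias under Drift: A Stylized Example

Let $X_i$ be uniform and $d=1$. For half of the units $Z_i$ is uniform on $[0,1]$, independently of $X_i$. For the other half $Z_i=V_i+X_i/4$, with $V_i$ uniform on $[1/4,1/2]$ and independent of $X_i$. Let $m_-=0$ and $m_+(x,z)=\mathbb 1\{z>1/2+x_0/4\}$ for some $x_0\in(0,1)$. One may think of a program that only benefits units above a second threshold.

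The long regression functions are constant in $x$, and the covariates are linear in $x$. Yet the pooled regression function on the treated side is

$$E[Y_i\mid X_i=x]=\text{const}+\tfrac12\max\{x-x_0,0\}.$$

If $x_0=h/2$, the population local linear fit on $[0,h]$ has bias $-h/16$. Pooling bias is of order $h$ here, whereas it is of order $h^2$ for two groups with smooth shares.

## 3 General Results

The symbols $\lesssim$ and $\asymp$ hide positive constants that do not depend on $n$ or on the distribution in the class. Lower bounds are for large $n$. For a class $\mathcal C$, let

$$R_n(\hat\tau,\mathcal C)=\sup_{P\in\mathcal C}\big(E_P(\hat\tau-\tau)^2\big)^{1/2}.$$

Three exponents appear, for the long regression, for pooling and for stratification:

$$\rho_L=\frac p{2p+1},\qquad\rho_P=\frac\beta{2\beta+1},\qquad\rho_S=\frac{2\beta}{2\beta+\beta/p+d+1}.$$

Put $\rho=\min\{\rho_L,\max\{\rho_P,\rho_S\}\}$.

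### 3.1 Pooled Estimation

A pooling estimator is any function of $(X_i,Y_i)_{i\le n}$.

**Proposition 1** (Rate of Pooling and of Standard Adjustments).

*(a) Some pooling estimator has $R_n(\hat\tau,\mathcal P)\lesssim n^{-\rho_P}$. Every pooling estimator has $R_n(\hat\tau,\mathcal P^{\rm lin})\gtrsim n^{-\rho_P}$.*

*(b) The lower bound also holds for every function of $(X_i,Y_i-\eta_P(Z_i))_{i\le n}$. Here $\eta_P$ is either the optimal adjustment $\{m_+(0,\cdot)+m_-(0,\cdot)\}/2$ of Noack et al. (2026) or the population linear adjustment of Calonico et al. (2019).*

*(c) It also holds for $\sum_iw_i\,t(Z_i)$, where $t$ is the true effect function and the weights are any functions of $(X_1,\dots,X_n)$.*

*Proof.* See Appendices B.I and C.II. □

Part (c) shows that estimating the group effects well is not enough. The averaging step has to change.

### 3.2 Stratified Estimation

Let $J=\lfloor\beta^{-1}\min\{\rho_L,\rho_S\}\log_2n\rfloor$, and set

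$$r=2^{-J},\qquad b=r^{\beta/p},\qquad h_j=b\,2^{-j(1-\beta/p)}a_j^{1/p},\qquad a_j=\big(1+\min\{j,J-j\}\big)^{-2}.\tag{2}$$

The bandwidths run from $h_0=b$ for the coarsest groups to $h_J=r$ for the finest. The factors $a_j$ prevent a logarithmic loss.

**Theorem 2** (Worst-Case MSE of the Multiscale Stratified RD Estimator). *If $d<1+\beta(2-1/p)$, then with the choices in (2),*

$$R_n(\hat\tau_{MS},\mathcal P)\lesssim n^{-\min\{\rho_L,\rho_S\}}.$$

*Proof.* See Appendix B.III. □

The bias is of order $r^\beta$. The variance has two leading terms. The coarsest level contributes the familiar $1/(nb)$. At the finest level the errors in the effects multiply the errors in the shares, which contributes $1/(n^2br^{d+1})$. Equating each term with $r^{2\beta}$ gives $\rho_L$ and $\rho_S$.

### 3.3 Lower Bound

The second variance term is a feature of the problem and cannot be avoided by a better use of the covariates.

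**Theorem 3** (Minimax Lower Bound). *For every $d\ge1$, every estimator satisfies $R_n(\hat\tau,\mathcal P^{\rm lin})\gtrsim n^{-\rho}$.*

*Proof.* See Appendix C.III. □

In the least favorable distributions, the covariate density at the cutoff oscillates at scale $r$. Units drift at different speeds, so the oscillation washes out once $|x|$ exceeds $r$. The effect function oscillates at the same scale, and the sign of $\tau$ depends on whether the two patterns are aligned or opposed.

### 3.4 Estimator Comparison

**Theorem 4** (Minimax Rate). *Let $p\ge1$ be an integer, $0<\beta<p$ and $d\ge1$. Over the class $\mathcal P$ defined by Assumptions 1–3, $\inf_{\hat\tau}R_n(\hat\tau,\mathcal P)\asymp n^{-\rho}$, where*

$$\rho=\begin{cases}\rho_L&\text{if }d\le\beta(2+1/p)-1,\\ \rho_S&\text{if }\beta(2+1/p)-1<d<1+\beta(2-1/p),\\ \rho_P&\text{if }d\ge1+\beta(2-1/p).\end{cases}$$

*In the first two cases $\hat\tau_{MS}$ is rate optimal and polynomially faster than every pooling estimator. In the third case a pooling estimator is rate optimal. The same holds over $\mathcal P^{\rm lin}$.*

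*Proof.* Rearranging gives $\rho_S>\rho_P$ if and only if $d<1+\beta(2-1/p)$, and $\rho_S\ge\rho_L$ if and only if $d\le\beta(2+1/p)-1$. Also $\rho_P<\rho_L$. Now combine Proposition 1(a) with Theorems 2 and 3. □

**Remark 1** (The Local Linear Case). For $p=2$ the exponents are as follows.

| | Pooling | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|---|
| $\beta=1/2$ | 1/4 | 4/13 | 1/4 | 1/4 | 1/4 |
| $\beta=1$ | 1/3 | 2/5 | 4/11 | 1/3 | 1/3 |
| $\beta=3/2$ | 3/8 | 2/5 | 2/5 | 12/31 | 3/8 |

The lower bounds use only functions that are Hölder of order $\beta$ in $z$. The rates therefore also hold for Hölder balls and, when $d=\beta=1$, for balls of functions of bounded variation. In that case the exponent is $p/(2p+1)$ for every $p\ge2$, while pooling stays at $1/3$.

**Remark 2** (Source of the Gain). The gain relies on allowing covariate densities that are not smooth. If $f(z|\cdot)\in\mathcal F_p(L)$ for every $z$, then $g_\varphi$ is smooth for every bounded $\varphi$. The argument in Appendix B.I then gives a pooling estimator with rate $n^{-\rho_L}$.

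**Corollary 5** (Honest Confidence Intervals). *Let $\alpha\in(0,1/2)$, and let $\hat\tau$ be the rate-optimal estimator in Theorem 4. For a constant $c_0$ determined by the class, the interval $\hat\tau\pm c_0\alpha^{-1/2}n^{-\rho}$ covers $\tau$ with probability at least $1-\alpha$ under every $P\in\mathcal P$. Every interval with this coverage has worst-case expected length $\gtrsim n^{-\rho}$. If it uses only $(X_i,Y_i)_{i\le n}$, this length is $\gtrsim n^{-\rho_P}$.*

*Proof.* Coverage follows from Markov's inequality. For the lower bounds see Appendix C. □

### 3.5 Additive Regression Functions

The restriction on $d$ comes from estimating an unrestricted function of $d$ variables. It disappears if the covariates enter additively. Let $\mathcal P^{\rm add}$ be the class in which Assumptions 1 and 3 hold and

$$m_\pm(x,z)=\sum_{l=1}^dm_{\pm,l}(x,z_l).$$

Each component lies in $\mathcal F_p(M)$ as a function of $x$, and in the Hölder ball of order $\beta$ and radius $C$ as a function of $z_l$. The covariates may be dependent.

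**Theorem 6** (Additive Models). *For every fixed $d$, every integer $p\ge1$ and $0<\beta<p$, the minimax rate over $\mathcal P^{\rm add}$ is $n^{-\rho_1}$, where*

$$\rho_1=\min\Big\{\frac p{2p+1},\ \frac{2\beta}{2\beta+\beta/p+2}\Big\}>\rho_P .$$

*The best rate of a pooling estimator remains $n^{-\rho_P}$. Corollary 5 holds over $\mathcal P^{\rm add}$ with $\rho_1$ in place of $\rho$.*

*Proof.* See Appendices B.IV and C.IV. □

## 4 Conclusion

When covariates drift with the running variable, pooling can lower the order of smoothness of the regression function. With few covariates, or with an additive structure, adjustment recovers part or all of the lost rate, and it does so without effect homogeneity. The method is to estimate the shares of fine groups closer to the cutoff than the shares of coarse groups. Sharp constants, adaptation to unknown $\beta$, and the rates under intermediate smoothness of the covariate density remain open.

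# Appendix

**Notation.** The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to Lebesgue measure on $\mathcal Z$. For a box $R$, $|R|$ is its volume and $\|v\|_R^2$ is the average of $v^2$ over $R$.

## A Auxiliary Lemmas

**Lemma A.1** (Least Squares). *Let $W_i$ be $X_i$ or $(X_i,Z_i)$, with $i$ ranging over the sample or one of its halves. Let $R$ be a box in the support of $W_i$. Let $\mathcal V$ be a finite-dimensional space of functions on $R$ that contains the constants and satisfies $\sup_Rv^2\le\kappa\|v\|_R^2$ for all $v\in\mathcal V$. Under Assumption 1 there is an event, determined by the $W_i$ and of probability at least $1-2\dim(\mathcal V)e^{-cn|R|/\kappa}$ for a constant $c>0$, on which:*

*(i) $\sum_{W_i\in R}v(W_i)^2\asymp n|R|\,\|v\|_R^2$ for all $v\in\mathcal V$.*

*(ii) For every linear functional $\lambda$ on $(\mathcal V,\|\cdot\|_R)$, the least squares fit $\hat v$ on $R$ satisfies $\lambda(\hat v)=\sum_iw_iY_i$, where*

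$$\sum_iw_iv(W_i)=\lambda(v)\ \text{ for }v\in\mathcal V,\qquad\sum_iw_i^2\lesssim\frac{\|\lambda\|^2}{n|R|},\qquad\sum_i|w_i|\lesssim\|\lambda\|.$$

*Proof.* Let $\mathbf v$ be the vector of an orthonormal basis of $\mathcal V$, so that $|\mathbf v|^2\le\kappa$ on $R$. Put $G=\sum_{W_i\in R}\mathbf v(W_i)\mathbf v(W_i)^\top$. By Assumption 1 the extreme eigenvalues $\mu_{\min}$ and $\mu_{\max}$ of $EG$ are of order $n|R|$.

The matrix Chernoff bound (Tropp 2012, Theorem 1.1) applies to sums of independent positive semidefinite matrices of norm at most $\kappa$. It places the spectrum of $G$ in $[\mu_{\min}/2,3\mu_{\max}/2]$ with probability at least $1-2\dim(\mathcal V)e^{-\mu_{\min}/(10\kappa)}$. This proves (i).

The weights are $w_i=\lambda(\mathbf v)^\top G^{-1}\mathbf v(W_i)\mathbb 1\{W_i\in R\}$. They reproduce $\lambda$ on $\mathcal V$, and $\sum_iw_i^2=\lambda(\mathbf v)^\top G^{-1}\lambda(\mathbf v)$. Taking $v=1$ in (i) shows that $R$ contains $O(n|R|)$ observations, so Cauchy–Schwarz gives the last bound. □

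For polynomials of fixed degree, rescaling $R$ shows that $\kappa\lesssim1$ and that evaluation at any point of the closure of $R$ has norm $\lesssim1$.

**Lemma A.2** (Decomposition). *The operators $S_j$ and $\Delta_j$ have kernels of size $O(2^{jd})$ that vanish for $|z-z'|_\infty>4\cdot2^{-j}$. They are bounded on $L^1$, $L^2$ and $L^\infty$ uniformly in $j$, and $\|\Delta_j\varphi\|_{p,1}\lesssim2^{jp}\|\varphi\|_1$. If $\varphi\in\mathcal G_\beta(C)$, then*

$$\|\varphi-S_j\varphi\|_1\lesssim2^{-j\beta},\qquad\|\Delta_j\varphi\|_{p,1}\lesssim2^{j(p-\beta)},\qquad\|\Delta_j\varphi\|_2^2\lesssim2^{-j\beta}.$$

*Proof.* Write $\Pi_Q$ in an orthonormal polynomial basis of $L^2(Q)$ and rescale. This gives

$$|\partial_z^\alpha S_j(z,z')|\lesssim2^{j(d+|\alpha|)}\,\mathbb 1\{|z-z'|_\infty\le2\cdot2^{-j}\},\qquad|\alpha|\le p,$$

which implies the first two sentences of the lemma.

Each $S_j$ reproduces polynomials of degree less than $p$, so $\Delta_j$ annihilates them for $j\ge1$. For $z\in Q\in\mathcal Q_j$, subtract from $\varphi$ its best approximation on $Q^*$. The kernel bound then gives $|\varphi-S_j\varphi|(z)\lesssim e(\varphi,Q)$ and, for $j\ge1$, $|\partial^\alpha\Delta_j\varphi(z)|\lesssim2^{j|\alpha|}e(\varphi,Q)$. Integrate, using $e(\varphi,Q)^2\le Ce(\varphi,Q)$ for the $L^2$ bound. For $\Delta_0$, use $\sup|\varphi|\le C$. □

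I also use interpolation in the running variable. For $h\le1$, let $\ell_1,\dots,\ell_p$ be the Lagrange polynomials for the nodes $x_q=qh/p$. They are bounded on $[0,h]$ uniformly in $h$, and they reproduce the Taylor polynomial of $m_+(\cdot,z)$ of degree $p-1$. Hence, uniformly on $[0,h]\times\mathcal Z$,

$$m_+(x,z)=\sum_{q=1}^p\ell_q(x)\,m_+(x_q,z)+O(h^p).\tag{3}$$

The same holds for $m_-$ on $[-h,0]$.

## B Upper Bounds

### B.I Pooled Estimation

Let $h=2^{-j}\asymp n^{-1/(2\beta+1)}$ and $\varphi=m_+(x_q,\cdot)$. By Lemma A.2, $|g_\varphi-g_{S_j\varphi}|\lesssim h^\beta$. Since $\beta<p$, summing over levels gives $\|S_j\varphi\|_{p,1}\lesssim h^{\beta-p}$. Assumption 3 then shows that on $[0,h]$ the function $g_\varphi$ is within $O(h^\beta)$ of a polynomial of degree $p-1$.

By (3), the pooled regression function $\int m_+(x,z)f(z|x)\,dz$ is within $O(h^\beta)$ of a polynomial of degree $2p-2$ on $[0,h]$. The left side is the same.

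Fit polynomials of degree $2p-2$ on the two sides, take the difference of the intercepts, and truncate it to the range of $\tau$. On the events of Lemma A.1 the conditional MSE is $O(h^{2\beta}+1/(nh))$. These events fail with probability $O(1/n)$. This proves the upper bound in Proposition 1(a).

### B.II The Averaging Step

To cover Theorems 2 and 6 together, let $k\ge1$ satisfy $k<1+\beta(2-1/p)$, and use (2) with $k$ in place of $d$ in $\rho_S$. Put $\varepsilon=r^\beta=b^p$, so that $\varepsilon\asymp n^{-\min\{\rho_L,\rho_S\}}$. Small $n$ are covered by truncation, so assume $J\ge1$. The choice of $J$ gives

$$nb\,\varepsilon^2\ge1,\qquad n^2b\,r^{k+1}\varepsilon^2\ge1.\tag{4}$$

The second inequality implies

$$nr\varepsilon\ge b^{-1/2},\qquad(nb\,r^k)^2\ge r^{-\{1+\beta(2-1/p)-k\}}.\tag{5}$$

Since $h_j\ge r(1+J)^{-2}$, both $\min_jnh_j$ and $nbr^k$ grow at least like a positive power of $n$.

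Let $\mathcal D$ collect $(X_i,Z_i)_{i\in I_1}$ and $(X_i)_{i\in I_2}$, and let $E_{\mathcal D}$ be the expectation given $\mathcal D$.

**Lemma B.1.** *Let Assumptions 1 and 3 hold, let $t\in\mathcal G_\beta(C')$ for a constant $C'$, and let $\hat t$ be computed from $I_1$. Suppose that, on a $\mathcal D$-measurable event of probability $1-O(1/n)$, $\hat t=t+\delta+\xi$, where $\delta$ is $\mathcal D$-measurable and*

- *(F1) $\|\delta\|_1\lesssim\varepsilon$ and $\|\delta\|_2^2\lesssim\varepsilon$;*
- *(F2) $E_{\mathcal D}(\int\xi D)^2\lesssim\|D\|_2^2/(nb)$ for every $D\in L^2(\mathcal Z)$;*
- *(F3) $E_{\mathcal D}\|\Delta_j\xi\|_2^2\lesssim2^{jk}/(nb)$ for $0\le j\le J$.*

*Then the truncated estimator (1) has MSE $O(\varepsilon^2)$.*

*Proof.* Intersect the given event with the events of Lemma A.1 for the windows $[-h_j,h_j]$. The complement has probability $O(1/n)$ and contributes $O(\varepsilon^2)$ to the MSE because of the truncation. On the intersection, truncation can only reduce the error. Define

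$$\hat\Lambda(\varphi)=\sum_j\sum_{i\in I_2}w_i(h_j)\,\Delta_j\varphi(Z_i),\qquad\Lambda(\varphi)=\sum_j\sum_{i\in I_2}w_i(h_j)\,g_{\Delta_j\varphi}(X_i).$$

The weights reproduce polynomials of degree $p-1$ and have bounded absolute sum. Assumption 3 therefore gives

$$|\Lambda(\varphi)-g_{S_J\varphi}(0)|\lesssim\sum_jh_j^p\,\|\Delta_j\varphi\|_{p,1}.\tag{6}$$

Given $\mathcal D$ and the outcomes in $I_1$, the $Z_i$ in $I_2$ are independent with densities $f(\cdot|X_i)\le\Gamma$. For any $\varphi$ determined by $\mathcal D$ and those outcomes, Minkowski's inequality gives

$$\big(E_{\mathcal D}\{\hat\Lambda(\varphi)-\Lambda(\varphi)\}^2\big)^{1/2}\lesssim\sum_j\Big(\frac{E_{\mathcal D}\|\Delta_j\varphi\|_2^2}{nh_j}\Big)^{1/2}.\tag{7}$$

Put $\bar t=t+\delta$ and decompose

$$\hat\Lambda(\hat t)-\tau=\{\Lambda(\bar t)-\tau\}+(\hat\Lambda-\Lambda)(\bar t)+\Lambda(\xi)+(\hat\Lambda-\Lambda)(\xi).$$

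Since $\varepsilon\le2^{-j\beta}$ for $j\le J$, Lemma A.2 and (F1) yield

$$\|S_J\bar t-t\|_1\lesssim\varepsilon,\qquad\|\Delta_j\bar t\|_{p,1}\lesssim2^{j(p-\beta)},\qquad\|\Delta_j\bar t\|_2^2\lesssim2^{-j\beta}.$$

*First term.* By (2), $h_j^p2^{j(p-\beta)}=\varepsilon a_j$, and $\sum_ja_j\lesssim1$. So (6) gives $|\Lambda(\bar t)-\tau|\lesssim\varepsilon$.

*Second term.* The sequence $y_j=a_j^{1/p}2^{-j\beta}/(nh_j)$ is geometric in $j$. By (4) and (5),

$$y_0=\frac1{nb}\le\varepsilon^2,\qquad y_J=\frac\varepsilon{nr}\le\varepsilon^2b^{1/2}=\varepsilon^22^{-J\beta/(2p)}.$$

Hence $y_j=y_0^{1-j/J}y_J^{j/J}\le\varepsilon^22^{-j\beta/(2p)}$. Since $a_j^{-1/p}\le(1+j)^2$, the sum in (7) is at most a constant times $\varepsilon\sum_j(1+j)2^{-j\beta/(4p)}\lesssim\varepsilon$.

*Third term.* We have $(2^jh_j)^p=\varepsilon2^{j\beta}a_j\le a_j$. By (6) and Lemma A.2, $|\Lambda(\varphi)|\lesssim\|\varphi\|_1$ for all $\varphi\in L^1$. Thus $\Lambda(\varphi)=\int\varphi D$ for a $\mathcal D$-measurable function $D$ with $\|D\|_\infty\lesssim1$. By (F2) and (4), $E_{\mathcal D}\Lambda(\xi)^2\lesssim1/(nb)\le\varepsilon^2$.

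*Fourth term.* By (2) and (4),

$$\frac{2^{jk}}{n^2b\,h_j}=\frac{a_j^{-1/p}\,2^{-(J-j)(k+1-\beta/p)}}{n^2b\,r^{k+1}}\le\varepsilon^2(1+J-j)^2\,2^{-(J-j)}.$$

By (F3), the sum in (7) is again $O(\varepsilon)$. □

### B.III Proof of Theorem 2

Take $k=d$. Apply Lemma A.1 to the $2r^{-d}$ boxes $[0,b]\times Q$ and $[-b,0)\times Q$ with $Q\in\mathcal Q_J$. By (5), all these events hold with probability $1-O(1/n)$. Let $\delta=E_{\mathcal D}\hat t-t$ and $\xi=\hat t-E_{\mathcal D}\hat t$.

Use (3) with $h=b$, and replace each $m_+(x_q,\cdot)$ by its best polynomial approximation on $Q^*$. This gives an element of the regression space within $O(b^p+\sum_qe(m_+(x_q,\cdot),Q))$ of $m_+$ on $[0,b]\times Q$. By Lemma A.1(ii), the conditional bias of the right fit at $(0,z)$ obeys the same bound for $z\in Q$. The left fit is the same. So $\|\delta\|_1\lesssim\varepsilon$ and $\|\delta\|_\infty\lesssim1$, which gives (F1).

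Lemma A.1(ii) also gives $E_{\mathcal D}\xi(z)^2\lesssim1/(nbr^d)$. Given $\mathcal D$, the restrictions of $\xi$ to different cubes are independent and centered. Therefore

$$E_{\mathcal D}\Big(\int\xi D\Big)^2\lesssim\frac1{nbr^d}\sum_{Q\in\mathcal Q_J}\Big(\int_Q|D|\Big)^2\le\frac{\|D\|_2^2}{nb},$$

which is (F2). Taking $D=\Delta_j(z,\cdot)$, whose squared norm is $O(2^{jd})$, and integrating over $z$ gives (F3). Lemma B.1 completes the proof. □

### B.IV Upper Bounds in Theorem 6

The class $\mathcal P^{\rm add}$ lies in a class $\mathcal P$ with larger constants, so Appendix B.I gives the pooled upper bound.

For the adjusted estimator take $k=1$ and change Step 1 as follows. On $R=[0,b]\times\mathcal Z$, and likewise on the left, run one least squares regression over the space $\mathcal V$ of functions $\sum_lv_l(x,z_l)$. Each $v_l$ is a polynomial of degree less than $p$ in each argument whenever $z_l$ ranges over a dyadic interval of length $r$. Then $\dim\mathcal V\lesssim1/r$.

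Write $v=v_0(x)+\sum_lv_l(x,z_l)$ with $\int v_l\,dz_l=0$. These terms are orthogonal, so each has norm at most $\|v\|_R$. Since they are piecewise polynomials,

$$\sup_Rv^2\lesssim r^{-1}\|v\|_R^2,\qquad|v_0(0)|+\sum_l\|v_l(0,\cdot)\|_2\lesssim\|v\|_R.\tag{8}$$

By (5), the event of Lemma A.1 has probability $1-O(1/n)$. Define $\delta$ and $\xi$ as in B.III.

By (3) and Taylor's theorem, applied to each component, some $v^*\in\mathcal V$ has $\sup_R|m_+-v^*|\lesssim\varepsilon$. Least squares is a contraction in the empirical norm, so Lemma A.1(i) gives $\|E_{\mathcal D}\hat v-v^*\|_R\lesssim\varepsilon$. With (8), $\|\delta\|_2\lesssim\varepsilon$, which implies (F1).

By (8), the functional $v\mapsto\int v(0,z)D(z)\,dz$ has norm $O(\|D\|_2)$. Lemma A.1(ii) then gives (F2).

Finally, integrating the kernel bound of Lemma A.2 over the other coordinates gives

$$|\Delta_j[v_l(0,\cdot)](z)|\lesssim2^j\int_{|u-z_l|\le4\cdot2^{-j}}|v_l(0,u)|\,du\lesssim2^{j/2}\|v_l(0,\cdot)\|_2 .$$

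The constant $v_0(0)$ contributes $O(|v_0(0)|)$. So $v\mapsto\Delta_j[v(0,\cdot)](z)$ has norm $O(2^{j/2})$, and Lemma A.1(ii) gives (F3) with $k=1$. Lemma B.1 applies. □

## C Lower Bounds

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is jointly convex and subadditive over products, and

$$H^2(P,P')\le\int\frac{(dP-dP')^2}{dP+dP'}\le2H^2(P,P').\tag{9}$$

Two $\{-1,1\}$-valued variables with means $a$ and $-a$ have $H^2\le2a^2$.

I use Le Cam's method (Tsybakov 2009, Chapter 2). Suppose two priors put $\tau=a$ and $\tau=-a$ almost surely, where $a>0$, and the resulting laws of the data have Hellinger distance $H$. Their total variation distance is at most $H$. Considering the sign of an estimator shows that its worst-case MSE is at least $a^2(1-H)/2$.

Under the first prior, an interval with coverage $1-\alpha$ contains both $a$ and $-a$ with probability at least $1-2\alpha-H$. Its worst-case expected length is thus at least $2a(1-2\alpha-H)$. In each construction below, $H$ can be made as small as desired by the choice of a constant $c$. The bounds on MSE and on length therefore follow together.

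### C.I Least Favorable Distributions

Let $r\le1/4$ be a power of $1/2$. Put $b=r^{\beta/p}$ and $\varepsilon=cr^\beta$ with $0<c\le1$. Let $\mathcal K$ be the set of dyadic cubes of side $r$ that tile $[1/4,3/4]^d$. Fix three smooth functions:

- $\psi\not\equiv0$, with compact support in $(0,1)^d$, $\int\psi=0$ and $|\psi|\le1/2$;
- $\chi$, with support in $[-1,1]$, $0\le\chi\le1$ and $\chi(0)=1$;
- $\omega\ge0$, with support in $[-1/4,1/4]^d$, such that $\nu=\omega^2$ is a density.

Let $\psi_Q$ be $\psi$ with its argument shifted and rescaled to $Q$. For signs $\sigma\in\{-1,1\}^{\mathcal K}$, put $\Psi_\sigma=\sum_Q\sigma_Q\psi_Q$. For $s\in\{-1,1\}$ define $P_{s,\sigma}$ as follows.

Let $X$ be uniform and $Z=V_0+V_1X$, where $(A,V_0,V_1)$ is independent of $X$ and $A$ is a latent label.

- With probability $1-\pi$, $A=\emptyset$, $V_0$ is uniform on $\mathcal Z$, and $V_1=0$.
- With probability $\pi$, $A$ is uniform on $\mathcal K$. Given $A=Q$, $V_0$ has density $r^{-d}(1+\sigma_Q\psi_Q)$ on $Q$, and $V_1$ is independent with density $\nu$.

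Given all these variables, $Y\in\{-1,1\}$ has mean $m_+(X,Z)$ or $m_-(X,Z)$ according to the side of the cutoff, where

$$m_\pm(x,z)=\pm\,s\,\varepsilon\,\chi(x/b)\,\Psi_\sigma(z).$$

*Membership in $\mathcal P^{\rm lin}$.* The covariates stay in $\mathcal Z$. Given $A\neq\emptyset$ and $X=x$, their density is at most $3\cdot2^{d-1}$. Hence $1-\pi\le f(z|x)\le1+3\cdot2^{d-1}\pi$, and the proof of Lemma 2.1 gives $|g_\varphi^{(p)}|\lesssim\pi\|\varphi\|_{p,1}$. A small fixed $\pi$ ensures Assumptions 1 and 3.

Next, $|\partial_x^pm_\pm|\lesssim\varepsilon b^{-p}=c$ and $|\partial_z^\alpha m_\pm|\lesssim cr^{\beta-|\alpha|}$ for $|\alpha|\le p$. So $m_\pm(x,\cdot)$ has Hölder norm of order $\beta$ at most a constant times $c$. Assumption 2 holds for small $c$.

*The parameter.* Since $\int\psi=0$ and $\sigma_Q^2=1$, for every $\sigma$,

$$\tau=2s\varepsilon\,E\Psi_\sigma(V_0)=2s\varepsilon\pi\int\psi^2.\tag{10}$$

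For $x\ne0$, write $\nu_x$ for the density of $xV_1$ when $V_1\sim\nu$.

### C.II Lower Bounds in Proposition 1

Fix $\sigma$, write $\Psi=\Psi_\sigma$, and take $r\asymp n^{-1/(2\beta+1)}$.

The function $\Psi$ integrates to zero on each cube. We may therefore subtract from $\nu_x(\cdot-z_0)$ its average on each cube. The Poincaré inequality then gives, for every $z_0$,

$$\Big|\int\Psi(z)\,\nu_x(z-z_0)\,dz\Big|\lesssim r\int|\nabla\nu_x|\lesssim\frac r{|x|}.$$

Units with $A=\emptyset$ contribute zero to $g_\Psi$. Hence $|g_\Psi(x)|\lesssim\min\{1,r/|x|\}$, and $Eg_\Psi(X)^2\lesssim r$.

*(a)* The pooled regression function is $\pm s\varepsilon\chi(x/b)g_\Psi(x)$. The laws of $(X_i,Y_i)_{i\le n}$ under $s=1$ and $s=-1$ thus have $H^2\lesssim n\varepsilon^2r\lesssim c^2$. By (10), $|\tau|\asymp cn^{-\rho_P}$.

*(b)* In both distributions $m_+(0,\cdot)+m_-(0,\cdot)=0$, so the first adjustment is zero. The coefficient of the linear adjustment is

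$$\{2V(Z\mid X=0)\}^{-1}\,\mathrm{Cov}\big(Z,\ m_+(0,Z)+m_-(0,Z)\mid X=0\big),$$

which is also zero. So the argument for (a) applies.

*(c)* Let $\bar w=E\sum_iw_i^2$ when $X$ is uniform. If $Z$ is uniform and independent of $X$, $m_+=c(z_1-1/2)$ and $m_-=0$, then the MSE is $c^2\bar w/12$. Under $P_{1,\sigma}$ we have $t=2\varepsilon\Psi$, and Cauchy–Schwarz gives

$$\Big|E\sum_iw_it(Z_i)\Big|\lesssim\varepsilon(\bar w\,nr)^{1/2}\lesssim\varepsilon\,\bar w^{1/2}r^{-\beta}.$$

By (10), either $\bar w\gtrsim r^{2\beta}$ or the bias under $P_{1,\sigma}$ is at least $\tau/2$ in absolute value. In both cases the worst-case MSE is $\gtrsim r^{2\beta}$. □

### C.III Proof of Theorem 3

*The bound $n^{-\rho_L}$.* This is the classical two-point argument. Let $Z$ be uniform and independent of $X$, and let $m_\pm=\pm sch^p\chi(x/h)$ with $h=n^{-1/(2p+1)}$. Then $\tau=2sch^p$ and $H^2\le2c^2nh^{2p+1}=2c^2$.

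*The bound $n^{-\max\{\rho_P,\rho_S\}}$.* Draw $\sigma$ uniformly, and let $\bar P_s$ be the resulting mixture of the laws of the sample. Also reveal the labels $A_i$, which can only increase $H$. Call $U_i=(X_i,Z_i,A_i)$ the design. Its law does not depend on $s$. The aim is to show

$$H^2(\bar P_1,\bar P_{-1})\lesssim\varepsilon^2\big(nr+n^2b\,r^{d+1}\big).\tag{11}$$

*Step 1: one unit carries little information about a sign.* Let $E_0$ refer to the design with all $\sigma_Q$ set to zero. Relative to that design, $U$ has likelihood ratio $1+\sum_Q\sigma_Qu_Q(U)$, where

$$u_Q(U)=\mathbb 1\{A=Q\}\,E_0[\psi_Q(V_0)\mid U].$$

Here $|u_Q|\le1/2$, $E_0u_Q=0$, and at most one $u_Q(U)$ is nonzero.

Let $f^+$ and $f^-$ be the densities of $Z$ given $X=x$, $A=Q$ and $\sigma_Q=\pm1$. Then $u_Q=(f^+-f^-)/(f^++f^-)$. Both densities are mixtures of translates $\nu_x(\cdot-z)$ with $z\in Q$. By (9) and joint convexity,

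$$E_0[u_Q^2\mid X=x,A=Q]\le H^2(f^+,f^-)\le\sup_{z,z'\in Q}\int\Big\{\omega(v)-\omega\Big(v+\frac{z-z'}x\Big)\Big\}^2dv\lesssim\frac{r^2}{x^2}.$$

The left side is also at most one. Integrating over $x$ and using $P(A=Q)\lesssim r^d$ gives

$$E_0u_Q^2\lesssim r^{d+1}.\tag{12}$$

*Step 2: the signs given the design.* The likelihood ratio of the whole design is $\prod_Q\prod_i\{1+\sigma_Qu_Q(U_i)\}$. Given the design, the signs are therefore independent, with means

$$\bar\sigma_Q=\tanh\Big(\sum_i\operatorname{artanh}u_Q(U_i)\Big).$$

Let $\bar\sigma_Q^{(i)}$ be the same expression without unit $i$. For any $\sigma$,

$$E_\sigma\operatorname{artanh}u_Q=E_0[(1+\sigma_Qu_Q)\operatorname{artanh}u_Q].$$

Since $E_0u_Q=0$ and $|\operatorname{artanh}u-u|\lesssim u^2$ on $[-1/2,1/2]$, (12) shows that this mean is $O(r^{d+1})$. The second moment is also $O(r^{d+1})$. Using $\tanh^2y\le\min\{1,y^2\}$,

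$$E_\sigma\big(\bar\sigma_Q^{(i)}\big)^2\lesssim\min\big\{1,\ nr^{d+1}+(nr^{d+1})^2\big\}\lesssim nr^{d+1}.\tag{13}$$

*Step 3: the outcomes given the design.* The outcomes of the units with $Z_i\in Q$ depend on $(s,\sigma)$ only through $s\sigma_Q$. The outcomes of units outside all cubes of $\mathcal K$ do not depend on $(s,\sigma)$. By Step 2, these blocks of outcomes are independent given the design.

Let $B_Q^\pm$ be the law of block $Q$ when $s\sigma_Q=\pm1$. Let $N_Q$ count the units with $Z_i\in Q$ and $|X_i|\le b$. Then $H^2(B_Q^+,B_Q^-)\le\varepsilon^2N_Q/2$. Under $\bar P_s$ the conditional law of the block is

$$\tfrac12(1+s\bar\sigma_Q)B_Q^++\tfrac12(1-s\bar\sigma_Q)B_Q^- .$$

The two laws for $s=\pm1$ have difference $\bar\sigma_Q(B_Q^+-B_Q^-)$ and sum $B_Q^++B_Q^-$. By (9), their squared Hellinger distance is at most $\varepsilon^2\bar\sigma_Q^2N_Q$. Because the design has the same law under both mixtures,

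$$H^2(\bar P_1,\bar P_{-1})\le\varepsilon^2\sum_{Q\in\mathcal K}E[\bar\sigma_Q^2N_Q].\tag{14}$$

*Step 4: conclusion.* The inequality $|\tanh(y+y')|\le|\tanh y|+|\tanh y'|$ gives

$$\bar\sigma_Q^2\le2\big(\bar\sigma_Q^{(i)}\big)^2+2u_Q(U_i)^2 .$$

Given $\sigma$, the first term is independent of $U_i$, and unit $i$ is counted in $N_Q$ with probability $O(br^d)$. Summing over $i$ and using (12) and (13),

$$E[\bar\sigma_Q^2N_Q]\lesssim nbr^d\cdot nr^{d+1}+nr^{d+1}.$$

There are at most $r^{-d}$ cubes, so (14) gives (11).

Now take $r\asymp n^{-\max\{\rho_P,\rho_S\}/\beta}$. Then $nr^{2\beta+1}\lesssim1$ and $n^2r^{2\beta+\beta/p+d+1}\lesssim1$, so the right side of (11) is $O(c^2)$. By (10), the two priors put $\tau$ at opposite values of size $\asymp cn^{-\max\{\rho_P,\rho_S\}}$. The larger of the two lower bounds is of order $n^{-\rho}$. □

### C.IV Lower Bounds in Theorem 6

Use the constructions above with $d=1$ for the first covariate. Let the other $d-1$ covariates be uniform and independent of everything else. The regression functions are additive with Hölder components. The argument of C.I shows that these distributions lie in $\mathcal P^{\rm add}$ for small $\pi$ and $c$.

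The extra coordinates change neither $\tau$ nor any Hellinger distance. For $d=1$ we have $\rho_S>\rho_P$, so Appendix C.III gives the bound $n^{-\rho_1}$. Appendix C.II(a) gives the bound $n^{-\rho_P}$ for pooling. □
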